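# Probabilistic Controlled Invariant Sets of Sampled Diffusions and the Bernoulli Free Boundary Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how probabilistic controlled invariant sets (PCISs) depend on the sampling period $h$. The plant is a controlled diffusion with bounded Lipschitz drift and constant nondegenerate noise. The constraint set is compact and star-shaped with respect to a ball, for example a convex body. For a fixed time horizon, we show that the best confidence level of a nonempty PCIS is asymptotic to $\alpha^*\sqrt{h/2}$, where $\alpha^*$ is the value of a shape optimization problem. At the level $\alpha\sqrt{h/2}$, for all but countably many $\alpha$, the largest PCIS converges in Hausdorff distance and in measure. Its limit is the largest viscosity solution of a constrained free boundary problem of Bernoulli type: on the free boundary, the continuous-time invariance probability vanishes with slope $\alpha$. The same convergence holds over an infinite horizon if the system has an absorbing region that satisfies a corkscrew condition. For zero drift, the limit problem is then the classical exterior Bernoulli problem within the constraint set. No regularity of the invariant sets is assumed. An example shows that exceptional levels do occur.

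## I. Introduction

### A. Motivation and Related Work

Set invariance is the usual way to certify that a controller can respect a state constraint. For stochastic systems, Gao, Johansson and Xie [1] introduced probabilistic controlled invariant sets (PCISs). From every state of an $\epsilon$-PCIS, some policy keeps the trajectory in that same set with probability at least $\epsilon$. Their algorithms find the largest PCIS within a given set by deleting the states that fail this test, recomputing the probabilities, and repeating.

The definition is made in discrete time, but many discrete-time models come from sampling a diffusion. For a nondegenerate diffusion itself, the definition is vacuous: every nonempty compact set has a boundary point from which the state leaves at once. This raises the following question.

> *What does the largest PCIS of a sampled diffusion become as the sampling period tends to zero?*

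Three difficulties arise. (i) The definition is decided at boundary states, where the invariance probability tends to zero, so convergence of value functions is not enough. (ii) The set is itself unknown and has no a priori regularity. (iii) Each deletion can trigger others, so a small error might accumulate over the iterations and destroy the set.

**Table I. Relation to the closest work**

| | System | Control | Set | Result for small steps |
|---|---|---|---|---|
| This paper | Sampled diffusion | Yes | Largest PCIS | Bernoulli limit, finite and infinite horizons |
| [1] | Markov controlled process | Yes | Largest PCIS | Time step is fixed |
| [7] | Euler scheme | No | Given, smooth | Error expansion from interior states |
| [8] | Scalar Brownian motion | No | Given interval | Asymptotics, including boundary states |
| [12] | Lattice Laplacian | No | Free | Anisotropic stationary Bernoulli limit |

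PCISs build on stochastic reachability [2]. Recent work treats their synthesis from data [3] and the relation between infinite-horizon safety and robust invariance [4], with the time step fixed. In continuous time, almost sure invariance is characterized in [5], and level sets of reach-avoid probabilities for given sets are characterized in [6]. The effect of discrete observation on the exit from a given domain is analyzed in [7], [8].

The Bernoulli problem asks for a domain whose capacitary potential has a prescribed normal derivative on the boundary. Its treatment by subsolutions goes back to Beurling [9], and its viscosity theory is presented in [10]. Solutions are not unique in general, and standard approximations need not select the extremal ones [11]. The closest result to ours is due to Feldman and Smart [12]. They obtain an anisotropic Bernoulli problem as the scaling limit of a lattice model of droplets, under convexity or star-shapedness assumptions on the data. The largest subsolution of their model can be read as an infinite-horizon PCIS of the simple random walk.

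Table I places our results among these works. (i) Unlike [1], [3], we let the time step vanish and identify a continuous-time counterpart of the PCIS. (ii) Unlike [7], [8], our estimates are uniform over irregular sets. (iii) Unlike [12], we allow control, state-dependent drift and finite horizons, and we use no uniqueness theorem for the limit problem. We borrow the enlargement of a subsolution by small balls from [10], relaxed upper limits from [13], and the extremal shift rule from [14].

### B. Main Contributions and Organization

The first contribution is a continuous-time notion of probabilistic invariance, the $\alpha$-steep set (Definition 2). It replaces the lower bound on the invariance probability by a lower bound on its slope at the boundary. For bounded Lipschitz drift and constant nondegenerate noise, a largest such set exists and satisfies a Bernoulli condition in the viscosity sense (Theorem 1).

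The second contribution is the convergence of the largest PCIS to this set. It holds for constraint sets that are star-shaped with respect to a ball, and for all but countably many rescaled levels (Theorem 2). For such constraint sets we also obtain the exact asymptotics of the best confidence level (Corollary 1). The convergence extends to the infinite horizon when there is a sufficiently regular absorbing region (Theorem 3).

Section II describes the model. Sections III and IV treat finite and infinite horizons. Section V gives examples and Section VI concludes. The longer proofs are in the appendices.

**Notation.** The closed ball with center $c$ and radius $\rho$ is $\mathbb B(c,\rho)$, and $\mathbb S^{+r}=\mathbb S+\mathbb B(0,r)$. Convergence of compact sets is in Hausdorff distance, and convergence to $\emptyset$ means being eventually empty. For a function $g$, let
$$g^\delta(x)=\sup_{|z-x|<\delta}g(z),\qquad g_\delta(x)=\inf_{|z-x|<\delta}g(z).$$
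We write $\mathrm E[\xi;\mathcal E]$ for the expectation of $\xi$ on the event $\mathcal E$. The letter $C$ denotes positive constants that depend only on the fixed data and may change from line to line.

## II. System Description and Preliminaries

Consider the system
$$dX_t=f(X_t,u_t)\,dt+dW_t,\qquad X_t\in\mathbb R^n,\quad u_t\in\mathbb U, \tag{1}$$
where $W$ is a standard Brownian motion. A constant invertible noise matrix reduces to this case by a linear change of coordinates. The following assumption is in force throughout.

**Assumption 1.** The set $\mathbb U$ is a nonempty compact subset of a Euclidean space. The map $f$ is bounded by $M$ and Lipschitz with constant $L$. The constraint set $\mathbb Q\subset\mathbb R^n$ is compact and has nonempty interior.

A *trajectory* from $x$ is a process $X_t=x+\int_0^t\beta_s\,ds+W_t$ on a filtered probability space, where $\beta$ is progressively measurable and
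$$\beta_t\in F(X_t):=\operatorname{conv}f(X_t,\mathbb U).$$
Thus relaxed controls are allowed in continuous time. For $h>0$, an *$h$-trajectory* is one with $\beta_t=f(X_t,u_k)$ on $[kh,(k+1)h)$, where $u_k\in\mathbb U$ is determined at time $kh$. Every trajectory counts as a $0$-trajectory.

The observation times are $\mathbb T_h=\{0,h,2h,\dots\}$ for $h>0$ and $\mathbb T_0=[0,\infty)$. For a Borel set $\mathbb S$, define
$$V^h_{\mathbb S}(t,x)=\sup\Pr\{X_s\in\mathbb S\ \ \forall s\in\mathbb T_h\cap[0,t]\}, \tag{2}$$
where the supremum is over $h$-trajectories from $x$. This function is nondecreasing in $\mathbb S$ and nonincreasing in $t$.

Fix a horizon $T>0$. For $0<h\le T$, the samples $X_{kh}$ form a Markov controlled process, and $V^h_{\mathbb S}(T,\cdot)$ is its $N$-step invariance probability with $N=\lfloor T/h\rfloor$.

**Definition 1** ($\epsilon$-PCIS [1])**.** For $h>0$, a Borel set $\mathbb S$ is an $\epsilon$-PCIS if $V^h_{\mathbb S}(T,x)\ge\epsilon$ for all $x\in\mathbb S$.

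**Remark 1.** The sampled kernel is continuous in $(x,u)$ in total variation. To see this, apply Girsanov's theorem to $X_t+(1-t/h)(x'-x)$, which starts at $x'$ and ends at $X_h$. Hence optimal Markov policies exist [1], [2], and $V^h_{\mathbb S}(T,\cdot)$ is continuous on $\mathbb S$. The closure of the union of all $\epsilon$-PCISs in $\mathbb Q$ is therefore an $\epsilon$-PCIS. We denote this largest PCIS by $\mathbb P_h(\epsilon)$.

We use two known results.

**Lemma 1** ([2], [15], [16])**.** The laws of the trajectories starting in a given compact set form a weakly compact set. For compact $\mathbb S$, $h\geq 0$ and $t'\in\mathbb T_h\cap[0,t]$,
$$V^h_{\mathbb S}(t,x)=\sup\mathrm E\big[V^h_{\mathbb S}(t-t',X_{t'});\ X_s\in\mathbb S\ \ \forall s\in\mathbb T_h\cap[0,t']\big]. \tag{3}$$

**Lemma 2** (Sparre Andersen [17, Ch. XII], Iglehart [18])**.** Let $(S_k)$ be a standard Gaussian random walk from $0$. Then
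$$\Pr\{S_1,\dots,S_k\ge0\}=\binom{2k}{k}4^{-k}.$$
This number is at most $(k+1)^{-1/2}$ and is asymptotic to $(\pi k)^{-1/2}$. Conditionally on this event, $S_k/\sqrt k$ converges in law to the distribution with density $se^{-s^2/2}$, $s>0$.

The next two lemmas give estimates that hold without any boundary regularity of the invariant sets.

**Lemma 3.**

(i) Let $0\le h_j\to0$, $t_j\to t>0$ and $x_j\to x$, and let compact sets $\mathbb S_j$ converge to $\mathbb K$. Then $\limsup_j V^{h_j}_{\mathbb S_j}(t_j,x_j)\le V^0_{\mathbb K}(t,x)$.

(ii) For every trajectory $X$ and $0<h\le1$, there is an $h$-trajectory $X^h$ on the same space and from the same state such that $\mathrm E\sup_{s\le t}|X^h_s-X_s|^2\le C_t\sqrt h$. Here $C_t$ depends only on $t$ and the system.

(iii) For compact $\mathbb K$ and $0<\tau\le T/4$, we have $V^0_{\mathbb K}(T-\tau,\cdot)\le V^0_{\mathbb K}(T,\cdot)+C\tau^{2/3}$.

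*Proof.* See Appendix A. ∎

**Lemma 4.** Let $0<a<1$, $0<\rho\le1$, $k=(n+2M)/(2a^2)$ and
$$\varphi(z)=e^{-k|z-c|^2/\rho^2}-e^{-k}.$$
Every trajectory from $x\in\mathbb B(c,\rho)$ reaches $\mathbb B(c,a\rho)$ before $\partial\mathbb B(c,\rho)$ with probability at least $\varphi(x)$. For $a=1/2$, it also stays in $\mathbb B(c,\rho)$ during $[0,T]$ with probability at least $e^{-C/\rho^2}\varphi(x)$.

*Proof.* With $s=|z-c|/\rho$,
$$\tfrac12\Delta\varphi-M|\nabla\varphi|=k\rho^{-2}e^{-ks^2}(2ks^2-n-2M\rho s).$$
This is nonnegative for $a\le s\le1$. For $a=1/2$, it is at least $-C\rho^{-2}\varphi$ on the whole ball. Apply optional stopping to $\varphi(X_t)$ and to $e^{Ct/\rho^2}\varphi(X_t)$, and use $\varphi\le1$. ∎

## III. Finite-Horizon PCISs Under Fast Sampling

We first define the continuous-time sets and relate them to PCISs. We then characterize the largest one and prove convergence.

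For a compact set $\mathbb K$, write $v_{\mathbb K}=V^0_{\mathbb K}(T,\cdot)$. Call $y\in\mathbb K$ an *outer point* if it is a nearest point of $\mathbb K$ to some $c\notin\mathbb K$. Outer points are dense in $\partial\mathbb K$. A trajectory started on a sphere enters the open ball immediately, so $v_{\mathbb K}$ vanishes at outer points.

**Definition 2** ($\alpha$-steep set)**.** Let $\alpha>0$. A compact set $\mathbb K$ is $\alpha$-steep if, at every outer point $y$,
$$\operatorname{sl}_{\mathbb K}(y):=\limsup_{x\to y}\frac{v_{\mathbb K}(x)}{|x-y|}\ \ge\ \alpha. \tag{4}$$

**Remark 2.** Condition (4) is a subsolution condition in the sense of free boundary theory [10]. As for the relaxed subsolutions in [11], the set is part of the unknown. Finite unions of $\alpha$-steep sets are $\alpha$-steep, because an outer point of the union is an outer point of each member that contains it.

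### A. From probabilities to slopes and back

For a unit vector $\nu$ and $\tau>0$, define
$$m_{\tau,\nu}(z)=\frac{2(\nu\cdot z)_+}{\tau}\,\frac{e^{-|z|^2/(2\tau)}}{(2\pi\tau)^{n/2}},\qquad I_\tau(g;x,\nu)=\int g(x+z)\,m_{\tau,\nu}(z)\,dz. \tag{5}$$
The mass of $m_{\tau,\nu}$ is $\sqrt{2/(\pi\tau)}$. If $g(x+z)=\gamma(\nu\cdot z)_+$, then $I_\tau(g;x,\nu)=\gamma$, so $I_\tau$ is an averaged slope.

The next lemma says that a sampled trajectory started on a sphere behaves like a continuously observed one started at distance $\sqrt{h/2}$ from it. Let $\tau_h$ be the first element of $\mathbb T_h$ that is at least $\tau$.

**Lemma 5.** Let $0<\rho\le1$, $0<\tau\le\min\{\rho^2,T/4\}$ and $\delta=\tau^{2/3}$. Let $d(z)=\pm(|z-c|-\rho)$, with either sign, and let $\nu=\nabla d(x)$. Suppose that one of the following holds:

- $h>0$, $d(x)=0$ and $\omega=\sqrt{h/2}$;
- $h=0$ and $\omega=d(x)>0$.

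Let $\mathbb S$ be compact and $g=V^h_{\mathbb S}(T-\tau_h,\cdot)$. If $\omega$ is below a positive threshold that depends only on $\tau$ and $n$, then
$$\mathbb S\subseteq\{d\ge0\}\ \Longrightarrow\ \big(V^h_{\mathbb S}(T,x)/\omega\big)^{1/2}\le I_\tau(g^\delta;x,\nu)^{1/2}+C\tau^{1/12}/\rho, \tag{6}$$
$$\mathbb S\supseteq\{d\ge0\}\ \Longrightarrow\ \big(V^h_{\mathbb S}(T,x)/\omega\big)^{1/2}\ge I_\tau(g_\delta;x,\nu)^{1/2}-C\tau^{1/12}/\rho. \tag{7}$$
The constant $C$ does not depend on $\mathbb S$.

*Proof.* See Appendix B. ∎

This estimate has two consequences. Limits of PCISs are steep, and steep sets become PCISs after a small modification.

**Proposition 1.** Let $\alpha_j\to\alpha>0$, and let nonempty compact sets $\mathbb S_j\subseteq\mathbb Q$ converge to $\mathbb K$. Suppose that either each $\mathbb S_j$ is $\alpha_j$-steep, or each $\mathbb S_j$ is an $\alpha_j\sqrt{h_j/2}$-PCIS with period $h_j\to0$. Then $\mathbb K$ is $\alpha$-steep.

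*Proof.* See Appendix C. ∎

**Proposition 2.** Let $\mathbb K\subseteq\mathbb Q$ be $\alpha'$-steep, and let $0<\alpha<\alpha'$ and $\Lambda\ge0$. For every sufficiently small $r>0$, the set $\big((1-\Lambda r)\mathbb K\big)^{+r}$ is an $\alpha\sqrt{h/2}$-PCIS for all sufficiently small $h$.

*Proof.* See Appendix D. ∎

### B. The limit set

**Theorem 1.** Let Assumption 1 hold.

(i) For every $\alpha>0$, there is a largest $\alpha$-steep subset $\mathbb K_\alpha$ of $\mathbb Q$, possibly empty.

(ii) There is $\alpha^*\in(0,\infty)$ such that $\mathbb K_\alpha\ne\emptyset$ if and only if $\alpha\le\alpha^*$.

(iii) Let $y\in\partial\mathbb K_\alpha\cap\operatorname{int}\mathbb Q$ lie on the boundary of a ball contained in $\mathbb K_\alpha$, with inward unit normal $\nu$ at $y$. If $v_{\mathbb K_\alpha}(x)\ge\gamma\,\nu\cdot(x-y)+o(|x-y|)$ as $x\to y$, then $\gamma\le\alpha$.

*Proof.* (i) The closure of the union of all $\alpha$-steep subsets of $\mathbb Q$ is a limit of finite unions. It is $\alpha$-steep by Remark 2 and Proposition 1.

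(ii) By Lemma 4, a small ball in $\mathbb Q$ is $\alpha$-steep for some $\alpha>0$. In any nonempty compact set, a point farthest from the origin is touched from outside by a ball of radius $1$. Inequality (6), with $h=0$, fixed $\tau$ and $g\le1$, bounds the slope there by a constant. Thus $\alpha^*=\sup\{\alpha:\mathbb K_\alpha\neq\emptyset\}$ lies in $(0,\infty)$. As $\alpha\uparrow\alpha^*$, the sets $\mathbb K_\alpha$ decrease to a nonempty compact set, which is $\alpha^*$-steep by Proposition 1.

(iii) Write $v=v_{\mathbb K_\alpha}$ and suppose that $\gamma>\alpha$. We may take the ball to be $\mathbb B(y+2\rho\nu,2\rho)$ with $\rho\le1$. Since $\delta/\sqrt\tau\to0$, Fatou's lemma gives $\liminf_{\tau\to0}I_\tau(v_{2\delta};y,\nu)\ge\gamma$. Fix a small $\tau$ such that
$$I_\tau(v_{2\delta};y,\nu)^{1/2}-C\tau^{1/12}/\rho>\sqrt\alpha .$$

Let $\mathbb D_\eta=\mathbb B(y+(\rho-\eta)\nu,\rho)$ and $\mathbb K'=\mathbb K_\alpha\cup\mathbb D_\eta$. As $\eta\downarrow0$, the set $\mathbb D_\eta\setminus\mathbb K_\alpha$ shrinks to $y$. For small $\eta$, therefore, $\mathbb K'\subseteq\mathbb Q$. Also $\mathbb K'\ne\mathbb K_\alpha$, because $y$ is interior to $\mathbb K'$.

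An outer point of $\mathbb K'$ that lies in $\mathbb K_\alpha$ satisfies (4) by monotonicity. Any other outer point $y'$ lies on $\partial\mathbb D_\eta$, close to $y$, and its inward normal $\nu'$ is close to $\nu$. Apply (7) with $h=0$, the ball $\mathbb D_\eta$, $\mathbb S=\mathbb K'$ and $x=y'+\omega\nu'$. Here $g\ge v$, so $g_\delta(x+z)\ge v_{2\delta}(y+z)$ for small $\eta$ and $\omega$. Since $m_{\tau,\nu'}\to m_{\tau,\nu}$ in $L^1$, we get $\operatorname{sl}_{\mathbb K'}(y')\ge\alpha$ for all such $y'$ once $\eta$ is small. Hence $\mathbb K'$ is $\alpha$-steep, which contradicts (i). ∎

**Remark 3.** Condition (4) and Theorem 1(iii) are the two halves of a viscosity free boundary condition. Together with the dynamic programming equation, they express that $\mathbb K=\mathbb K_\alpha$ and $V=V^0_{\mathbb K}$ form the largest solution of
$$\begin{cases}\partial_tV=\tfrac12\Delta V+\max_{u\in\mathbb U}f(x,u)\cdot\nabla V,\quad V(0,\cdot)=1&\text{in }\operatorname{int}\mathbb K,\\ V=0,\quad|\nabla V(T,\cdot)|\ge\alpha&\text{on }\partial\mathbb K,\\ |\nabla V(T,\cdot)|=\alpha&\text{on }\partial\mathbb K\cap\operatorname{int}\mathbb Q.\end{cases} \tag{8}$$
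The gradient conditions hold classically wherever $\mathbb K$ is locally a $C^2$ domain and $V(T,\cdot)$ is $C^1$ up to its boundary. Unlike in the usual parabolic Bernoulli problem, the domain does not move, and the slope is prescribed at time $T$ only.

### C. Convergence of the largest PCIS

**Assumption 2.** There is $r_0>0$ such that $(1-s)\mathbb Q+\mathbb B(0,sr_0)\subseteq\mathbb Q$ for all $s\in[0,1]$.

This says that $\mathbb Q$ is star-shaped with respect to a ball about the origin. Every convex body satisfies it after a translation.

**Theorem 2.** Let Assumption 1 hold, let $\epsilon_h/\sqrt{h/2}\to\alpha\in(0,\infty)$ as $h\to0$, and write $\mathbb P_h=\mathbb P_h(\epsilon_h)$. Fix $\eta>0$ and $\alpha'>\alpha$.

(i) For small $h$, $\mathbb P_h\subseteq\mathbb K_\alpha^{+\eta}$.

(ii) Each $\alpha'$-steep subset of $\operatorname{int}\mathbb Q$ is contained in $\mathbb P_h$ for small $h$.

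(iii) Under Assumption 2, $\mathbb K_{\alpha'}\subseteq\mathbb P_h^{+\eta}$ for small $h$.

(iv) Under Assumption 2, for all $\alpha$ outside a countable set that does not depend on $(\epsilon_h)$,
$$\mathbb P_h\to\mathbb K_\alpha\qquad\text{and}\qquad\operatorname{Leb}(\mathbb P_h\,\triangle\,\mathbb K_\alpha)\to0 .$$

*Proof.* (i) Otherwise, some subsequence of the $\mathbb P_h$ converges to a compact set not contained in $\mathbb K_\alpha$. This contradicts Proposition 1.

(ii) Apply Proposition 2 with $\Lambda=0$ and a level strictly between $\alpha$ and $\alpha'$.

(iii) Apply it in the same way to $\mathbb K_{\alpha'}$, with $\Lambda=1/r_0$. The resulting PCIS lies in $\mathbb Q$ by Assumption 2. Hence, for each small $r$,
$$(1-r/r_0)\,\mathbb K_{\alpha'}\subseteq\mathbb P_h\quad\text{for small }h.$$
This proves (iii). It also gives $\liminf_h\operatorname{Leb}(\mathbb P_h)\ge\operatorname{Leb}(\mathbb K_{\alpha'})$.

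(iv) Consider the functions $\alpha\mapsto\operatorname{Leb}(\mathbb K_\alpha)$ and $\alpha\mapsto\min\{1,\operatorname{dist}(z,\mathbb K_\alpha)\}$, where $z$ has rational coordinates. They are monotone, so all of them are continuous outside one countable set. At any other $\alpha$, the sets $\mathbb K_{\alpha'}$ converge to $\mathbb K_\alpha$ in Hausdorff distance and in measure as $\alpha'\downarrow\alpha$. Combine this with (i), (iii) and the volume bound, using $\operatorname{Leb}(\mathbb K_\alpha^{+\eta}\setminus\mathbb K_\alpha)\to0$ as $\eta\to0$. ∎

**Corollary 1.** Let Assumptions 1 and 2 hold. Let $\epsilon_h^*$ be the supremum of the levels $\epsilon$ for which $\mathbb Q$ contains a nonempty $\epsilon$-PCIS. Then
$$\lim_{h\to0}\frac{\epsilon^*_h}{\sqrt{h/2}}=\alpha^*=\max_{\mathbb K}\ \inf_{y}\ \operatorname{sl}_{\mathbb K}(y), \tag{9}$$
where $\mathbb K$ ranges over the nonempty compact subsets of $\mathbb Q$ and $y$ over their outer points.

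*Proof.* For $\alpha>\alpha^*$, the set $\mathbb P_h(\alpha\sqrt{h/2})$ is eventually empty by Theorem 2(i). For $\alpha<\alpha^*$, it is eventually nonempty by Theorem 2(iii) with $\alpha'=\alpha^*$. ∎

**Remark 4.** Under fast sampling, the parameter that determines the set is $\epsilon\sqrt{2/h}$. Sampling four times faster requires halving $\epsilon$ to keep the same limit. By Lemma 4, the probabilistic safe set $\{V^h_{\mathbb Q}(T,\cdot)\ge\epsilon_h\}$ of [2] eventually contains every compact subset of $\operatorname{int}\mathbb Q$. That set is the first iterate of the algorithm in [1], so the free boundary is produced by the later iterations.

## IV. Extension to Infinite-Horizon PCISs

With nondegenerate noise, no nonempty bounded set is an infinite-horizon PCIS at a positive level. As in the motion planning example of [1], we add an absorbing region $\mathbb A$: the state is frozen once it is observed in $\mathbb A$.

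**Assumption 3** (corkscrew condition)**.** The set $\mathbb A\subset\operatorname{int}\mathbb Q$ is nonempty and compact. There is $a>0$ such that, for all $z\in\mathbb A$ and $0<\rho\le1$, the set $\mathbb A\cap\mathbb B(z,\rho)$ contains a ball of radius $a\rho$.

Finite unions of convex bodies satisfy this condition. Over any time interval of length between $1$ and $2$, the noise carries the state out of $\mathbb Q^{+1}$ with probability bounded below. Hence, uniformly over trajectories and $0\le h\le1$,
$$\Pr\{X_s\in\mathbb Q^{+1}\ \ \forall s\in\mathbb T_h\cap[0,t]\}\le Ce^{-t/C}. \tag{10}$$
For $\mathbb A\subseteq\mathbb S\subseteq\mathbb Q^{+1}$, the infinite-horizon invariance probability of the frozen system is therefore
$$V^h_{\mathbb S}(\infty,x)=\sup\Pr\{\exists t\in\mathbb T_h:\ X_t\in\mathbb A,\ \ X_s\in\mathbb S\ \ \forall s\in\mathbb T_h\cap[0,t]\}. \tag{11}$$

We use Definition 1 with $T=\infty$. Optimal stationary policies exist by [1, Lemma 2]. As in Remark 1, the largest PCIS is compact, and it contains $\mathbb A$. In this section, a compact set is called $\alpha$-steep if it contains $\mathbb A$ and satisfies (4), with $T=\infty$, at every outer point outside $\mathbb A$.

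**Theorem 3.** Let Assumptions 1 and 3 hold and let $T=\infty$.

(i) Theorem 1(i), Theorem 1(iii) and Theorem 2 remain true, with Assumption 2 wherever it is stated there. Every $\mathbb K_\alpha$ contains a neighborhood of $\mathbb A$.

(ii) Suppose that $\mathbb R^n\setminus\mathbb A$ has no bounded component. If $\epsilon_h\le1$ and $\epsilon_h/\sqrt h\to\infty$, then $\mathbb P_h(\epsilon_h)\to\mathbb A$. In particular, this holds for every fixed positive confidence level.

*Proof.* See Appendix E. ∎

For $f=0$, problem (8) becomes the exterior Bernoulli problem constrained to $\mathbb Q$:
$$\begin{gathered}\Delta v=0\ \text{ in }\operatorname{int}\mathbb K\setminus\mathbb A,\qquad v=1\ \text{ on }\mathbb A,\\ v=0,\quad |\nabla v|\ge\alpha\ \text{ on }\partial\mathbb K,\qquad|\nabla v|=\alpha\ \text{ on }\partial\mathbb K\cap\operatorname{int}\mathbb Q.\end{gathered} \tag{12}$$

**Corollary 2.** Let Assumptions 1–3 hold, let $T=\infty$ and $f=0$, and let $\mathbb A$ be star-shaped about the origin. Then the convergence in Theorem 2(iv) holds for every $\alpha>0$.

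*Proof.* For $0<\lambda<1$ we have $\lambda\mathbb A\subseteq\mathbb A$. By Brownian scaling, $\mathbb A\cup\lambda\mathbb K_\alpha$ is an $(\alpha/\lambda)$-steep subset of $\mathbb Q$. Thus $\lambda\mathbb K_\alpha\subseteq\mathbb K_{\alpha/\lambda}\subseteq\mathbb K_\alpha$. This gives, at every $\alpha$, the continuity used in the proof of Theorem 2(iv). ∎

**Remark 5.** For continuous spaces, Algorithm 4 of [1] returns the states from which the robust invariant set, here $\mathbb A$, can be reached in one step with probability $\epsilon$. At the level $\alpha\sqrt{h/2}$, these states lie within $O(\sqrt{h\log(1/h)})$ of $\mathbb A$. By Theorem 3, the largest PCIS at that level extends a fixed distance beyond $\mathbb A$.

## V. Examples

The first example evaluates the best confidence level. The second gives an explicit limit set for a controlled system.

### A. Example 1: Comparison between PCIS and safe set

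Let $n=1$, $f=0$ and $\mathbb Q=[-R,R]$. A compact subset of $\mathbb Q$ with right endpoint $y$ lies in $[y-2R,y]$. Hence $\mathbb Q$ itself attains the maximum in (9), and separation of variables gives
$$\epsilon_h^*\sim\frac{\sqrt{2h}}{R}\sum_{k\ge0}\exp\Big(-\frac{(2k+1)^2\pi^2T}{8R^2}\Big).$$
Take $R=3$, $T=1$ and $h=0.01$. From the origin, the state stays in $\mathbb Q$ with probability above $0.99$. Yet by Lemma 2, no nonempty PCIS has a level above $\binom{200}{100}4^{-100}<0.057$.

Now let $\mathbb Q=[-R,R]^2$. Since $v_{\mathbb Q}$ vanishes quadratically at the corners, no steep subset contains a corner. For every $\alpha\in(0,\alpha^*]$, the set $\mathbb K_\alpha$ thus has a nonempty free boundary inside the square.

### B. Example 2: Docking

Let $n=2$, $T=\infty$ and $f(x,u)=u$ with $|u|\le\bar u$, where $\bar u>0$. Let $\mathbb A=\mathbb B(0,1)$ and $\mathbb Q=\mathbb B(0,R)$ with $R>1$. The set $\mathbb K_\alpha$ is rotation invariant by maximality and connected by fact (c) of Appendix E. It is therefore a disc.

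In a disc of radius $s$, the optimal input points to the origin at full speed. The value solves $v''+(1/t-2\bar u)v'=0$ in the radial variable $t\in(1,s)$, so its boundary slope is
$$\gamma(s)=\frac{s^{-1}e^{2\bar us}}{\int_1^st^{-1}e^{2\bar ut}\,dt}.$$
The radius of $\mathbb K_\alpha$ is the largest $s\le R$ with $\gamma(s)\ge\alpha$.

We have $\gamma(1+)=\infty$, and $\gamma(s)=2\bar u-1/s+O(s^{-2})$ as $s\to\infty$. The identity $\gamma'=\gamma(2\bar u-1/s-\gamma)$ shows that every critical point is a strict minimum. Thus $\gamma$ decreases up to a point $s_0$ and then increases.

If $R>s_0$, then $\mathbb K_\alpha=\mathbb Q$ for $\alpha\le\gamma(R)$, whereas $\mathbb K_\alpha\subseteq\mathbb B(0,s_0)$ for $\alpha>\gamma(R)$. When $\epsilon_h/\sqrt{h/2}$ decreases to $\gamma(R)$ slowly enough, $\mathbb P_h$ does not converge to $\mathbb K_{\gamma(R)}$. The exceptional set in Theorem 3 is therefore necessary.

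## VI. Conclusion

For sampled diffusions with constant nondegenerate noise, the relevant confidence levels of PCISs are of order $\sqrt h$. Under the stated geometric assumptions, and outside countably many rescaled levels, the largest PCIS converges to the largest solution of a Bernoulli problem. We have not obtained a rate of convergence, nor regularity of the free boundary in (8). Degenerate, state-dependent and control-dependent noise are not covered.

## Appendix A. Proof of Lemma 3

(i) Take nearly optimal trajectories $X^j$. By Lemma 1 and the Skorokhod representation, we may assume that a subsequence converges almost surely, locally uniformly, to a trajectory $X$ from $x$. If the observations of $X^j$ up to time $t_j$ lie in $\mathbb S_j$ for infinitely many $j$, then $X$ stays in $\mathbb K$ on $[0,t]$. Fatou's lemma gives the claim. In particular, $V^0_{\mathbb K}$ is upper semicontinuous for $t>0$, hence Borel.

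(ii) Drive $X^h$ by the same Brownian motion as $X$, and let $e=X^h-X$. Choose $u_k$ measurably to minimize $e_{kh}\cdot f(X^h_{kh},u)$ over $u\in\mathbb U$. For $s\in[kh,(k+1)h)$, the drift $\beta_s$ of $X$ is within $L|X_s-X^h_{kh}|$ of $F(X^h_{kh})$. Therefore
$$e_{kh}\cdot\big(f(X^h_{kh},u_k)-\beta_s\big)\le L\,|e_{kh}|\,|X_s-X^h_{kh}|.$$
Since $e$ is $2M$-Lipschitz and $e_0=0$, for almost every $s\le t$ we get
$$\tfrac{d}{ds}|e_s|^2\le2L|e_s|^2+C_t\big(h+|W_s-W_{kh}|\big).$$
Apply Gronwall's inequality and take expectations.

(iii) Let $D(t,z)=V^0_{\mathbb K}(t,z)-V^0_{\mathbb K}(t+\tau,z)\in[0,1]$. Then $\int_0^TD(t,z)\,dt\le\tau$ for every $z$. For $s\in[T/4,T/2]$, use (3), then Girsanov's theorem and Hölder's inequality:
$$D(T-\tau,x)\le\sup\mathrm E\,D(T-\tau-s,X_s)\le C\big(\mathrm E\,D(T-\tau-s,x+W_s)\big)^{2/3}.$$
The density of $W_s$ is at most $2^{n/2}$ times that of $W_{T/2}$. Raising to the power $3/2$ and averaging over $s$ gives $D(T-\tau,x)^{3/2}\le C\tau$. ∎

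## Appendix B. Proof of Lemma 5

Assume $\omega\le\sqrt\tau/4$, so that $\omega\le\rho/4$ and $\tau_h\le2\tau$. Fix any $h$-trajectory $X$ from $x$, and let
$$\mathcal E=\{d(X_t)\ge0\ \ \forall t\in\mathbb T_h\cap[0,\tau_h]\},\qquad J=\mathrm E[g(X_{\tau_h});\mathcal E]/\omega.$$
By (3), it suffices to prove
$$I_\tau(g_\delta;x,\nu)^{1/2}-C\tau^{1/12}/\rho\ \le\ J^{1/2}\ \le\ I_\tau(g^\delta;x,\nu)^{1/2}+C\tau^{1/12}/\rho. \tag{13}$$
We stop all error terms at the first observed exit. This gives each of them the necessary factor $\omega$.

*Step 1: Flattening the sphere.* On $\mathbb B(x,\rho/4)$ we have $|\nabla d|=1$, $|\Delta d|\le C/\rho$ and $|\nabla d(z)-\nu|\le2|z-x|/\rho$. Let $\kappa$ be the first time that $|X_t-x|=\rho/4$.

For $t<\kappa$, let $O_t$ be the rotation in the plane of $\nabla d(X_t)$ and $\nu$ that takes the first vector to the second. It is the identity if they coincide. Also let
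$$b_t=\nabla d(X_t)\cdot\beta_t+\tfrac12\Delta d(X_t).$$
For $t\ge\kappa$, set $O_t=\mathrm{Id}$ and $b_t=0$. Then $\|O_t-\mathrm{Id}\|\le C|X_t-x|/\rho$ and $|b_t|\le C/\rho$. Define
$$Z_t=\int_0^tO_s\,dW_s+\nu\int_0^tb_s\,ds.$$
The first integral is a Brownian motion by Lévy's theorem. Itô's formula gives $d(X_t)=d(x)+\nu\cdot Z_t$ for $t\le\kappa$. Put
$$\zeta=\inf\{t\in\mathbb T_h:\ d(x)+\nu\cdot Z_t<0\},\qquad\sigma=\min\{\zeta,\tau_h\}.$$
Let $\mathcal E'\in\mathcal F_\sigma$ be the event that $d(x)+\nu\cdot Z_t\ge0$ for all $t\in\mathbb T_h\cap[0,\tau_h]$.

*Step 2: Removing the drift.* Let $\Pr^\circ$ be the Girsanov measure under which $Z$ is a Brownian motion on $[0,\tau_h]$. For $t\le\tau_h$, we have $\Pr^\circ\{\zeta>t\}\le C\omega/\sqrt t$. This follows from Lemma 2 if $h>0$ and from the reflection principle if $h=0$. Hence $\mathrm E^\circ\sigma\le C\omega\sqrt\tau$.

On $\mathcal F_\sigma$, the relative entropy of $\Pr^\circ$ with respect to $\Pr$ is
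$$\tfrac12\,\mathrm E^\circ\!\int_0^\sigma b_t^2\,dt\le C\rho^{-2}\omega\sqrt\tau.$$
Relative entropy bounds the squared $L^2$ distance between the square roots of the densities. By the triangle inequality in $L^2$, every $\mathcal F_\sigma$-measurable $\xi\in[0,1]$ thus satisfies
$$\big|(\mathrm E\,\xi)^{1/2}-(\mathrm E^\circ\xi)^{1/2}\big|\le C\sqrt\omega\,\tau^{1/4}/\rho. \tag{14}$$
Taking $\xi=\sigma/\tau_h$ and using $\tau\le\rho^2$ yields $\mathrm E\,\sigma\le C\omega\sqrt\tau$.

*Step 3: The error of flattening.* Doob's inequality gives
$$\mathrm E\sup_{t\le\sigma}|X_t-x|^2\le C\,\mathrm E\,\sigma\le C\omega\sqrt\tau.$$
Moreover,
$$x+Z_\sigma-X_\sigma=\int_0^\sigma(O_t-\mathrm{Id})\,dW_t+\int_0^\sigma(b_t\nu-\beta_t)\,dt.$$
By the Itô isometry and the preceding bounds, this vector has second moment at most $C\rho^{-2}\omega\tau^{3/2}$. Let
$$\mathcal N=\{\kappa\le\sigma\}\cup\{|x+Z_\sigma-X_\sigma|\ge\delta/2\}.$$
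Markov's inequality gives
$$\Pr(\mathcal N)\le C\rho^{-2}\omega\,\tau^{1/6}. \tag{15}$$
Outside $\mathcal N$, the events $\mathcal E$ and $\mathcal E'$ coincide. On $\mathcal E'\setminus\mathcal N$ we have $\sigma=\tau_h$ and
$$g_{\delta/2}(x+Z_{\tau_h})\le g(X_{\tau_h})\le g^{\delta/2}(x+Z_{\tau_h}). \tag{16}$$

*Step 4: The half-space limit.* Let $\mu(dz)=\Pr^\circ\{Z_{\tau_h}\in dz,\ \mathcal E'\}/\omega$. As $\omega\to0$, this measure converges weakly to $m_{\tau,\nu}(z)\,dz$.

For $h>0$, this follows from Lemma 2 and the independence of the components of $Z$. In particular, the total mass is asymptotic to $\sqrt{h/(\pi\tau)}/\omega=\sqrt{2/(\pi\tau)}$. For $h=0$, it follows from the reflection principle: $\mu$ has density $[p(z)-p(z+2\omega\nu)]/\omega$ on $\{\nu\cdot z>-\omega\}$, where $p$ is the density of $W_\tau$.

For small $\omega$, the Lévy–Prokhorov distance between the two measures is thus less than $\min\{\delta/2,\tau\}$. By rotation invariance, the threshold does not depend on $\nu$. Integrating over level sets, we obtain
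$$\int g^{\delta/2}(x+z)\,\mu(dz)\le I_\tau(g^\delta;x,\nu)+\tau,$$
$$\int g_{\delta/2}(x+z)\,\mu(dz)\ge I_\tau(g_\delta;x,\nu)-\tau.$$
Apply (14) to the two outer terms of (16), each multiplied by the indicator of $\mathcal E'$. Together with (15) and the subadditivity of the square root, this proves (13). ∎

## Appendix C. Proof of Proposition 1

Write $v=v_{\mathbb K}$, and let $y$ be an outer point of $\mathbb K$, nearest to $c$. After moving $c$ toward $y$, we may assume that $y$ is the unique nearest point and that $\rho=|y-c|\le1/2$. Let $d(z)=|z-c|-\rho$ and $\nu=\nabla d(y)$.

Let $y_j$ be a point of $\mathbb S_j$ nearest to $c$, and let $d_j(z)=|z-c|-|y_j-c|$. Then $y_j\to y$ and $\mathbb S_j\subseteq\{d_j\ge0\}$. Choose starting points as follows.

- If the $\mathbb S_j$ are PCISs, take $x_j=y_j$ and $\omega_j=\sqrt{h_j/2}$.
- If they are steep, set $h_j=0$. Choose $x_j$ with $0<|x_j-y_j|<1/j$ and $v_{\mathbb S_j}(x_j)\ge(1-1/j)\alpha_j|x_j-y_j|$. Take $\omega_j=d_j(x_j)$, which lies in $(0,|x_j-y_j|]$.

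In both cases, $\liminf_jV^{h_j}_{\mathbb S_j}(T,x_j)/\omega_j\ge\alpha$.

Fix a small $\tau$ and apply (6), with $g_j=V^{h_j}_{\mathbb S_j}(T-\tau_{h_j},\cdot)$. By Lemma 3(i) and (iii), for every $z$,
$$\limsup_jg_j^\delta(x_j+z)\le v^{2\delta}(y+z)+C\tau^{2/3}.$$
The normals $\nabla d_j(x_j)$ converge to $\nu$, and the mass of $m_{\tau,\nu}$ is at most $\tau^{-1/2}$. Fatou's lemma therefore yields
$$\limsup_j\big(V^{h_j}_{\mathbb S_j}(T,x_j)/\omega_j\big)^{1/2}\le I_\tau(v^{2\delta};y,\nu)^{1/2}+C\tau^{1/12}/\rho. \tag{17}$$

Let $\gamma$ be the upper limit of $v(x)/d(x)$ as $x\to y$ with $d(x)>0$. The derivation of (17) also applies to the constant sequence $\mathbb K$, with $h_j=0$ and points $x_j$ that realize this upper limit. Consequently $\gamma<\infty$ and
$$\max\{\alpha,\gamma\}\le\liminf_{\tau\to0}I_\tau(v^{2\delta};y,\nu).$$

Put $q=\operatorname{sl}_{\mathbb K}(y)$. Since $v=0$ on $\{d\le0\}$ and $d(x)\le|x-y|$, we have $q\le\gamma$. Since also $v\le1$, the functions
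$$z\mapsto v^{2\delta}(y+\sqrt\tau z)/\sqrt\tau$$
are bounded by a fixed multiple of $1+|z|$. As $\tau\to0$, their upper limit is at most $\min\{\gamma(\nu\cdot z)_+,\,q|z|\}$. Rescaling (5) and applying Fatou's lemma again,
$$\max\{\alpha,\gamma\}\le\int\min\{\gamma(\nu\cdot z)_+,\,q|z|\}\,m_{1,\nu}(z)\,dz.$$
The right side is at most $\gamma$, and it is strictly less than $\gamma$ if $q<\gamma$. Hence $q=\gamma\ge\alpha$. ∎

## Appendix D. Proof of Proposition 2

In this appendix, constants may depend on $\Lambda$, and
$$\lambda=1-\Lambda r,\qquad\ell=r^{25/2},\qquad t_r=(\log r)^2.$$
We need an auxiliary lemma, which lets one trajectory follow a contracted copy of another.

**Lemma 6.** Let $r$ be sufficiently small, let $s\in[r/2,r]$, and suppose that $|x-\lambda y|\le s-\ell$. Let $Y$ be a trajectory from $y$. Then there are a process $X$ and a probability $\Pr'$ on the same space, under which $X$ is a trajectory from $x$, such that
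$$\Pr{}'(\mathcal E\cap\mathcal G)\ge(1-r^{1/4})\Pr(\mathcal E)-r^{13}\quad\text{for every event }\mathcal E. \tag{18}$$
Here $\mathcal G$ is the event that $|X_t-\lambda Y_t|\le s-\ell/2$ up to the earlier of $t_r$ and the exit time of $Y$ from $\mathbb Q$.

*Proof.* Let $\ell_j=\min\{2^j\ell,r/8\}$ for $j\ge0$. Divide time into consecutive blocks of lengths $\ell_j^2r^{-3/2}$. At most $Ct_rr^{-1/2}$ blocks meet $[0,t_r]$.

Define $D$ by $D_0=x-\lambda y$ and
$$dD_t=(1-\lambda)\,dW_t+\theta_t\,dt.$$
On block $j$, the drift $\theta$ is constant and is chosen at the start of the block. It points from the current value of $D$ toward the origin, and its total displacement is the smaller of $2\ell_j$ and the current value of $|D|$. Each block contributes at most $4r^{3/2}$ to $\int|\theta|^2dt$.

Call block $j$ good if $(1-\lambda)W$ stays within $\ell_j/2$ of its value at the start of the block. By Brownian scaling, a block fails to be good with probability at most $C\exp(-r^{-1/2}/C)$.

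Suppose that $|D|\le s-\ell_j$ at the start of a good block $j$. Then $|D|\le s-\ell_j/2$ throughout the block. Since $s\ge4\ell_j$, at its end we have
$$|D|\le s-3\ell_j+\ell_j/2\le s-\ell_{j+1}.$$
By induction, $|D|\le s-\ell/2$ on $[0,t_r]$, except on an event of probability at most $r^{13}/2$.

Let $\vartheta$ be the earliest of $t_r$, the exit time of $Y$ from $\mathbb Q$, and the first time that $|D|=r$. Set $X=\lambda Y+D$ up to time $\vartheta$, and continue $X$ afterwards by (1) with a constant input.

Let $\beta$ be the drift of $Y$. Before $\vartheta$, let $\beta'_t$ be the projection of $\lambda\beta_t$ onto $F(X_t)$. Then
$$dX_t=\beta'_t\,dt+dW_t+\psi_t\,dt,\qquad\psi_t=\theta_t+\lambda\beta_t-\beta'_t.$$
Here $|\lambda\beta_t-\beta'_t|\le\Lambda rM+L|X_t-Y_t|\le Cr$. Set $\psi=0$ after $\vartheta$. Then $\int|\psi|^2dt\le Crt_r$ on every path.

Define $\Pr'$ by the density $\exp(-\int\psi\cdot dW-\frac12\int|\psi|^2dt)$. By Girsanov's theorem, $X$ is a trajectory under $\Pr'$. The exponential martingale inequality gives
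$$\Pr\Big\{\int\psi\cdot dW>\tfrac12r^{1/4}\Big\}\le\exp\Big(-\frac{r^{-1/2}}{Ct_r}\Big)\le\tfrac12r^{13}.$$
Outside this event, the density is at least $1-r^{1/4}$. This proves (18). ∎

*Proof of Proposition 2.* We may assume $\mathbb K\neq\emptyset$. Let $\mathbb S=(\lambda\mathbb K)^{+r}$, take $x\in\mathbb S$, and put $s=\operatorname{dist}(x,\lambda\mathbb K)$.

If $s\le r/2$, then $\mathbb B(x,r/2)\subseteq\mathbb S$. Lemma 4 bounds $V^h_{\mathbb S}(T,x)$ below by a positive number independent of $x$ and $h$, which suffices.

Now let $s\in(r/2,r]$. Choose $y\in\mathbb K$ with $|x-\lambda y|=s$, and set
$$\nu=(\lambda y-x)/s,\qquad\tau=r^{24},\qquad\delta=r^{16},\qquad R=r^{-1/4}\sqrt\tau.$$
Let $g=V^0_{\mathbb K}(T-\tau,\cdot)$ and $\hat g=V^h_{\mathbb S}(T-\tau_h,\cdot)$.

The ball $\mathbb B(x/\lambda,s/\lambda)$ touches $\mathbb K$ from outside at $y$, with normal $\nu$. Apply (6) with $h=0$ along points that realize the upper limit in (4). This gives
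$$\sqrt{\alpha'}\le I_\tau(g^{2\delta};y,\nu)^{1/2}+Cr. \tag{19}$$
The ball $\mathbb B(\lambda y,s)$ lies in $\mathbb S$ and has inward normal $\nu$ at $x$. By (7), for small $h$,
$$\big(V^h_{\mathbb S}(T,x)/\sqrt{h/2}\big)^{1/2}\ge I_\tau(\hat g_\delta;x,\nu)^{1/2}-Cr. \tag{20}$$

It remains to compare the two averages. Let $|z|\le R$, $|y'-(y+z)|<2\delta$ and $|x'-(x+z+2\ell\nu)|<\delta$. For small $r$,
$$|x'-\lambda y'|\le s-2\ell+\Lambda rR+3\delta\le s-\ell.$$
Apply Lemma 6 to $x'$ and any trajectory $Y$ from $y'$. Let $\mathcal E$ be the event that $Y$ stays in $\mathbb K$ until time $T-\tau$. On $\mathcal E\cap\mathcal G$, the process $X$ stays in $(\lambda\mathbb K)^{+(r-\ell/2)}$ until that time.

By Lemma 3(ii), for small $h$, an $h$-trajectory follows $X$ within $\ell/2$ except with probability $r^{13}$. Since $\tau_h\ge\tau$, we obtain $\hat g(x')\ge(1-r^{1/4})g(y')-2r^{13}$. Hence
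$$\hat g_\delta(x+z+2\ell\nu)\ge(1-r^{1/4})\,g^{2\delta}(y+z)-2r^{13},\qquad|z|\le R. \tag{21}$$

For $|z|\le R$, formula (5) gives
$$m_{\tau,\nu}(z+2\ell\nu)\ge e^{-(2\ell R+2\ell^2)/\tau}m_{\tau,\nu}(z)\ge(1-4r^{1/4})\,m_{\tau,\nu}(z).$$
The total mass of $m_{\tau,\nu}$ is at most $r^{-12}$, and its mass outside $\mathbb B(0,R)$ is at most $Cr^{-12}\exp(-r^{-1/2}/C)$. Integrating (21), we find
$$I_\tau(\hat g_\delta;x,\nu)\ge(1-5r^{1/4})\,I_\tau(g^{2\delta};y,\nu)-Cr.$$
Together with (19) and (20), this gives $V^h_{\mathbb S}(T,x)\ge\alpha\sqrt{h/2}$, once $r$ and then $h$ are small. None of the thresholds depends on $x$. ∎

## Appendix E. Proof of Theorem 3

We first record three facts.

**(a)** *Suitable small neighborhoods of $\mathbb A$ are steep.* For small $\rho$, let $\mathbb C_\rho=\{c:\mathbb B(c,a\rho)\subseteq\mathbb A\}$. By Assumption 3,
$$\mathbb A^{+2\rho}\subseteq\mathbb C_\rho^{+3\rho}\subseteq\mathbb A^{+3\rho}.$$
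Every outer point of $\mathbb C_\rho^{+3\rho}$ lies on a sphere $\partial\mathbb B(c,3\rho)$ with $c\in\mathbb C_\rho$. By Lemma 4, the slope there is at least $1/(C\rho)$. Given $\alpha$, this set is thus an $\alpha$-steep subset of $\operatorname{int}\mathbb Q$ for small $\rho$.

**(b)** *A trajectory close to $\mathbb A$ enters it with high probability.* Suppose that a trajectory is within $\rho$ of $z\in\mathbb A$, and take $\mathbb B(c,a\rho)\subseteq\mathbb A\cap\mathbb B(z,\rho)$. By Lemma 4, it reaches $\mathbb B(c,a\rho/2)$ before $\partial\mathbb B(c,3\rho)$ with conditional probability at least $1/C$. If it fails, it is within $4\rho$ of $z$, and the argument can be repeated at that scale.

Fix a small $\rho_0>0$. It follows that a trajectory within $Cr$ of $\mathbb A$ reaches a point $z'$ with $\mathbb B(z',\ell)\subseteq\mathbb A$ before leaving $\mathbb A^{+\rho_0}$, with conditional probability tending to $1$ uniformly as $r\to0$.

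**(c)** *A steep set $\mathbb K$ cannot be split into two disjoint nonempty compact sets, one of which contains $\mathbb A$.* Otherwise, $v_{\mathbb K}$ vanishes near the other part. A point of that part farthest from the origin is then an outer point of $\mathbb K$ with slope zero.

We now check the earlier arguments for $T=\infty$.

*Lemmas 1 and 3.* The dynamic programming principle holds for (11), with reward $1$ on paths that are absorbed by time $t'$ before any observed exit [16]. Lemma 3(i) holds for sets containing $\mathbb A$. To see this, use (10) to restrict to absorption before a fixed time, and pass to the limit as in Appendix A, using that $\mathbb A$ is closed. Lemma 3(iii) is not needed, since $T-\tau=T$.

*Lemma 5.* Inequality (7) is unchanged. Inequality (6) holds provided that $\mathbb B(x,\rho/4)\cap\mathbb A=\emptyset$. Indeed, a path absorbed by time $\tau_h$ before any observed exit then has $\kappa\le\sigma$, so it is covered by (15).

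*Proposition 1 and Theorem 1.* In Appendix C, only outer points $y\notin\mathbb A$ need to be considered, and we take $\rho<\operatorname{dist}(y,\mathbb A)$. The proof is otherwise unchanged, and it also shows that the slopes at these points are finite. Theorem 1(i) and (iii) follow as before. By (a), $\mathbb K_\alpha$ contains a neighborhood of $\mathbb A$.

*Proposition 2.* For Theorem 2 it suffices to treat steep sets $\mathbb K\supseteq\mathbb A^{+2\rho_0}$ with some $\rho_0>0$, because we may add a set from (a) to $\mathbb K$. Then $\lambda\mathbb A\subseteq\mathbb A^{+\rho_0}\subseteq\lambda\mathbb K$ for small $r$. Two steps of Appendix D need a new argument.

First consider points $x$ with $s\le r/2$. By (c), each component of the open $(3r/4)$-neighborhood of $\lambda\mathbb K$ meets $\lambda\mathbb A$, and hence meets $\mathbb A$. By Assumption 3, it contains a ball that lies in $\mathbb A$. Join $x$ to the center of this ball by a path in the component. By the support theorem, a trajectory with constant input follows this path within any given tolerance with positive probability, uniformly for initial states near $x$. Compactness of $(\lambda\mathbb K)^{+r/2}$ then gives a positive lower bound on $V^h_{\mathbb S}(\infty,x)$ that is independent of $x$ and of small $h$.

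Next consider (21). Let $\mathcal E$ be the event that $Y$ reaches $\mathbb A$ by time $t_r$ without leaving $\mathbb K$. By (10), the time restriction costs at most $r^{13}$. On $\mathcal E\cap\mathcal G$, the process $X$ comes within $Cr$ of $\mathbb A$ without leaving $(\lambda\mathbb K)^{+(r-\ell/2)}$. Apply (b) from the first such time. By (10), this last stage takes longer than $t_r$ with probability at most $r^{13}$.

Now apply Lemma 3(ii) on $[0,2t_r+1]$. Once $X$ reaches depth $\ell$ in $\mathbb A$, the next sample of the tracking $h$-trajectory lies in $\mathbb A$ and all its earlier samples lie in $\mathbb S$. This fails only with a probability that tends to zero uniformly as $h\to0$. We obtain (21) with $Cr^{13}$ in place of $2r^{13}$, and with another factor tending to $1$ in place of $1-r^{1/4}$.

The rest of Appendix D is unchanged, since outer points of $\mathbb K$ are at distance at least $2\rho_0$ from $\mathbb A$. The proof of Theorem 2 now applies, which proves (i).

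For (ii), let $\mathbb K_\infty=\bigcap_\alpha\mathbb K_\alpha$. By Proposition 1, this set is $\alpha$-steep for every $\alpha$. Slopes at outer points outside $\mathbb A$ are finite, so there are no such points. By density, $\partial\mathbb K_\infty\subseteq\mathbb A$. Thus $\mathbb K_\infty\setminus\mathbb A$ is bounded, and it is open and closed in $\mathbb R^n\setminus\mathbb A$. It is therefore empty.

Given $\eta>0$, choose $\alpha$ with $\mathbb K_\alpha\subseteq\mathbb A^{+\eta}$. For small $h$, part (i) gives
$$\mathbb A\subseteq\mathbb P_h(\epsilon_h)\subseteq\mathbb P_h\big(\alpha\sqrt{h/2}\big)\subseteq\mathbb A^{+2\eta}.\qquad∎$$
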